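\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\HH}{\mathbb H^2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\fm}{\mathfrak I}
\newcommand{\rmd}{\mathrm d}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}
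\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\pagestyle{plain}

\title{A transport approach to Kyle's model with non-quadratic and private risk preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the continuous-time Kyle--Back model with $d$ assets and an insider whose preferences are described by an instantaneous risk premium $g$, as for $g$-expectations. The premium need not be quadratic or convex, and it may be private information, drawn from a finite family. We assume that the asset value is square integrable and not confined to a hyperplane, and that $g$ has a bounded Lipschitz gradient. If values and prices lie in a compact convex set, every $C^2$ premium qualifies.

For absolutely continuous trading, under integrability conditions that exclude doubling, we prove that an equilibrium exists. Its pricing rule, and the joint law of value, price and order flow, are unique, with no Markov, continuity or monotonicity restriction on pricing rules. The price solves a martingale transport problem, whose static form extends the infimal convolution of entropy and Wasserstein distance behind the Schrödinger--Bass bridge. That bridge corresponds to a publicly known exponential utility. In general the order flow has a drift, which we identify.
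\end{abstract}

\maketitle

\section{Introduction}

In the model of Kyle~\cite{Kyle} and Back~\cite{Back}, an insider trades against competitive market makers, who observe only the sum of her orders and those of noise traders. The model is closely tied to semimartingale transport. For a risk-neutral insider the price is a Bass martingale \cite{Back,BCEL,BBHK}. For exponential utility and a bounded value, we will see that it is a time change of a martingale attached to the Schrödinger--Bass bridge of \cite{Alouadi,HPT,HLMPT}.

In both cases an explicit transformation leads to the heat equation, and the order flow is a Brownian motion in its own filtration. The usual constructions rest on these two facts. Both come from a risk premium that is quadratic and known to the market makers. We show that the underlying transport problem survives without them, and that it determines the equilibrium.

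\subsection{Kyle's model with a general risk premium}\label{sub:model}
Let $D\subset\Rd$ be a closed convex set of possible values and prices. The insider's \emph{type} $X=(V,K)$ lies in $\cX:=D\times\{1,\dots,n\}$ and has law $\nu$. Here $V$ is the value of the assets, and $K$ selects her risk premium among functions $g_1,\dots,g_n:\Rd\to\R$. We write $x=(v,k)$ and assume the following throughout.
\begin{enumerate}
\item[(Pr)] $\E|V|^2<\infty$, and the law of $V$ is not concentrated on an affine hyperplane.
\item[(Rp)] Each $g_k$ is differentiable with $g_k(0)=0$. There are $\kappa,\lambda>0$ such that $|\nabla g_k|\le\kappa$ and $\nabla g_k$ is $\lambda$-Lipschitz.
\end{enumerate}
Only the values of $g_k$ on $D-D$ enter the model. Hence, if $D$ is compact, every $C^2$ function vanishing at $0$ satisfies (Rp) after a cutoff.

A \emph{basis} is a filtered probability space $(\Omega,(\cG_t)_{t\in[0,1]},\PP)$ with a $d$-dimensional Brownian motion $Z$, the noise trades, and a $\cG_0$-measurable type $X$ with $V\in L^2$. For a progressive $(D-D)$-valued process $\zeta$ with $\E\int_0^1|\zeta_t|^2\rmd t<\infty$, put
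\[
N^\zeta_t:=\int_0^tg_K(\zeta_s)\,\rmd s-\int_0^t\zeta_s\cdot\rmd Z_s .
\]
On each basis the insider assigns a $\cG_0$-measurable certainty equivalent $\cU(W)\in[-\infty,\infty)$ to every payoff $W$ with $\E[W^2|\cG_0]<\infty$. We only require that she prefers more to less, and that $g_K(\zeta)$ exactly compensates her for the exposure $\zeta$.
\begin{enumerate}
\item[(U)] Let $a$ be real-valued and $\cG_0$-measurable. If $W\ge a+N_1^\zeta$, then $\cU(W)\ge a$. If $W\le a+N_1^\zeta$, then $\cU(W)\le a$, with a.s.\ equality only if $W=a+N^\zeta_1$ a.s.
\end{enumerate}
In the following examples, $\E^q$ is the expectation under the equivalent measure that gives $Z$ the bounded drift $q$.
\begin{itemize}[leftmargin=*]
\item \emph{$g$-expectations} \cite{CHMP,EPQ}. Here $\cU(W)$ is defined by the backward equation $W=\cU(W)+N_1^{\zeta'}+M_1$, where $\zeta'$ is $\Rd$-valued and $M$ is a martingale orthogonal to $Z$ with $M_0=0$. Linearizing $g_K$ gives $\cU(W)-a=\E^q[W-a-N_1^\zeta|\cG_0]$ for some $|q|\le\kappa$, and hence (U).
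\item \emph{Ambiguity about the noise trades.} For convex $g_k$, let $\cU(W)$ be the essential infimum of $\E^q[W+\int_0^1g_K^*(q_t)\rmd t\,|\,\cG_0]$ over bounded $q$. Then (U) follows from Fenchel's inequality and the choice $q=\nabla g_K(\zeta)$.
\item \emph{Exponential utility with private risk aversion.} For compact $D$ and $r_1,\dots,r_n>0$, the functional $\cU(W)=-r_K^{-1}\log\E[e^{-r_KW}|\cG_0]$ satisfies (U) with $g_k(z)=\frac{r_k}2|z|^2$.
\end{itemize}

A \emph{pricing rule} is a progressive $D$-valued functional $p$ of a continuous path such that, for each $t<1$, $\int_0^t|p_s|^2\rmd s<\infty$ a.s.\ under Wiener measure $\WW$. Rules that agree $\rmd t\otimes\WW$-a.e.\ are identified. A \emph{strategy} is a basis together with a progressive trading rate $\theta$ such that a.s.\ $\int_0^1|\theta_s|\rmd s<\infty$ and $\int_0^t|\theta_s|^2\rmd s<\infty$ for $t<1$. The order flow, the price and the insider's gain are
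\[
Y_t=Z_t+\int_0^t\theta_s\,\rmd s,\qquad P_t=p_t(Y),\qquad W_t=\int_0^t(V-P_s)\cdot\theta_s\,\rmd s .
\]
The strategy is \emph{admissible} if the last integral converges absolutely on $[0,1]$ and, for some $T\in[0,1]$ with $\theta=0$ on $(T,1]$,
\[
\E\int_0^T|P_t|^2\rmd t<\infty,\qquad \E[W_1^2|\cG_0]<\infty,\qquad \E\sup_{t\le1}W_t^-<\infty .
\]
Let $u_p(x)$ be the supremum of $\esssup\cU(W_1)$ over all admissible strategies with $X\equiv x$.

\begin{definition}[Equilibrium]
An equilibrium consists of a pricing rule $p$ and an admissible strategy with $X\sim\nu$ such that
\begin{enumerate}
\item[\rm(E1)] $P_t=\E[V|\cF^Y_t]$ a.s., for a.e.\ $t$;
\item[\rm(E2)] $\cU(W_1)\ge u_p(X)$ a.s.
\end{enumerate}
\end{definition}

\subsection{Main results}
We prove that under (Pr), (Rp) and (U) an equilibrium exists, and that all equilibria share one pricing rule and one law of $(V,P,Y)$. No smallness of $\kappa$ or $\lambda$ is needed.

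The equilibrium is found by solving a transport problem. An \emph{information structure} $\fm$ is a filtered probability space $(\Omega,(\cF_t),\PP)$ with an $(\cF_t)$-Brownian motion $B$ and a random variable $X\sim\nu$, which need not be $\cF_1$-measurable. To it we attach
\begin{equation}\label{eq:Pm}
P_t:=\E[V|\cF_t],\qquad m_t:=\E[\nabla g_K(V-P_t)|\cF_t].
\end{equation}
The problem is
\begin{equation}\label{eq:K}\tag{K}
\cV(\nu):=\sup_{\fm}J(\fm),\qquad J(\fm):=\E\Big[V\cdot B_1-\int_0^1g_K(V-P_t)\,\rmd t\Big].
\end{equation}
For $g=0$ this is the martingale Benamou--Brenier problem \cite{BBHK} started from a point. We show that \eqref{eq:K} is attained, and that $P$ has the law of the equilibrium price in every optimizer. Moreover,
\begin{equation}\label{eq:Kd}\tag{Kd}
\cV(\nu)=\min_{p}\int u_p\,\rmd\nu ,
\end{equation}
and the equilibrium rule is the only minimizer. Competition among market makers thus selects the pricing rule that is least favourable to the insider. The full statement is Theorem~\ref{thm:main}.

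\subsection{The equilibrium system}
For an order flow $Y$ and a price process $S$, define the \emph{gain field}
\begin{equation}\label{eq:F}
F^{S,Y}_t(x):=\int_0^t(v-S_s)\cdot\rmd Y_s-\int_0^tg_k(v-S_s)\,\rmd s .
\end{equation}
Let $c(x)$ be the equilibrium certainty equivalent of type $x$. In the filtration of $Y$, the equilibrium satisfies \eqref{eq:Pm} and
\begin{equation}\label{eq:system}\tag{Ks}
\begin{gathered}
\rmd Y_t=m_t\,\rmd t+\rmd B_t,\qquad \rmd P_t=\Lambda_t\,\rmd B_t,\qquad P_1=V,\\
F^{P,Y}_t(x)\le c(x)\ \text{ for all }(t,x),\qquad F^{P,Y}_1(X)=c(X).
\end{gathered}
\end{equation}
The price impact matrix $\Lambda_t$ is symmetric and positive definite. The second line says that the true type maximizes $F_1^{P,Y}-c$. This condition involves the occupation measure of the price, and it takes the place of the Brenier map in the Bass and Schrödinger--Bass systems. For exponential utility with private risk aversion, the drift of the order flow is $m_t=\operatorname{Cov}(r_K,V|\cF^Y_t)$.

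The proof has three parts. First, in the coordinate $\xi=Y+\lambda\int S\,\rmd t$ the gain field becomes strongly convex in $S$, and \eqref{eq:K} becomes a concave--convex problem with an entropic penalty. This yields a price that is a functional of $\xi$. Second, a pasting argument shows that it is in fact a functional of $Y$. Third, we bound the information that the order flow carries about the type, and conclude that the insider can generate $Y$ by absolutely continuous trading.

\subsection{Related literature}
Back, Cocquemas, Ekren and Lioui~\cite{BCEL} solved the multi-asset model for a risk-neutral insider by optimal transport. Exponential utility was treated for Gaussian values by Baruch~\cite{Baruch} and Cho~\cite{Cho}. The closest existence results are due to Bose and Ekren~\cite{BE1,BE2}. They assume a small, publicly known exponential risk aversion, and a prior that is strongly log-concave or, for one asset, has a smooth positive density on a compact support. Their state variable is our $\xi$, with $\lambda$ equal to the risk aversion. A Gaussian mean--variance model is studied in \cite{DLW}. We know of no earlier existence result in this model for a non-quadratic or private risk premium. An order flow with drift arises for a different reason, namely risk-averse market makers, in Çetin and Danilova~\cite{CD}.

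Uniqueness is classically proved within a structured class of pricing rules \cite{Back,Cho}. Qiao and Zhang~\cite{QZ} obtain it without such a restriction for short horizons, finitely many values and bounded trading rates subject to a cost. For the one-period Gaussian model, see Monteiro and Tourky~\cite{MT}. Variational descriptions of equilibria with a risk-neutral informed trader appear in Rochet and Vila~\cite{RV}, De Meyer~\cite{DM}, and Ekren, Nikitopoulos and Vy~\cite{ENV}.

Our starting point is the work of Hasenbichler, Pammer and Thonhauser~\cite{HPT}, who build the Schrödinger--Bass bridge from an infimal convolution of relative entropy and quadratic transport cost. The static problem of Section~\ref{sec:static} is a path-space extension of that convolution; see Remark~\ref{rem:quadratic}.

Our assumptions exclude premia with kinks, a continuum of risk types, and preferences with wealth effects. Exponential utility is covered only for bounded values, so the unbounded case of \cite{BE1,BE2} is not contained in our theorem. Strategies are understood in the weak sense above, and we do not claim that the equilibrium strategy is unique.

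\subsection{Organization of the paper}
Section~\ref{sec:static} solves \eqref{eq:K}. Section~\ref{sec:rule} turns its solution into a pricing rule. Section~\ref{sec:eq} states and proves the main theorem. Section~\ref{sec:SB} recovers the Schrödinger--Bass bridge and gives some economic consequences. Two auxiliary lemmas are proved in Appendix~\ref{sec:aux}.

\subsection{Notation}
\begin{itemize}[leftmargin=*]
\item $\cC$ is the space of continuous paths $[0,1]\to\Rd$ starting at $0$, and Brownian motions start at $0$. Filtrations satisfy the usual conditions, and $(\cF_t^Y)$ is the augmented filtration of $Y$. Conditional expectations indexed by time are optional projections.
\item $H(\cdot\,|\,\cdot)$ is relative entropy, $\gamma$ is the standard Gaussian law on $\Rd$, and $\cE$ is the stochastic exponential. We put $\bar v:=\E V$. The constant $C$ may change from line to line.
\item For a law $\rho$ on $\cC$, $\HH(\rho)$ is the space of progressive $\Rd$-valued functionals $f$ with $\|f\|_\rho^2:=\E_\rho\int_0^1|f_t|^2\rmd t<\infty$.
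\end{itemize}
We use two standard forms of Girsanov's theorem; see \cite[Chapter~7]{LS} and \cite{Follmer,Leonard}.
\begin{enumerate}
\item[(G1)] Let $\xi=B+\int b\,\rmd s$ on a filtered space, where $B$ is a Brownian motion, $b$ is progressive and $\int_0^t|b_s|^2\rmd s<\infty$ a.s. Then the law of $\xi$ on $[0,t]$ is absolutely continuous with respect to $\WW$, with entropy at most $\frac12\E\int_0^t|b_s|^2\rmd s$. Stochastic integrals of functionals of $\xi$ against $\xi$ may be computed on either space.
\item[(G2)] Conversely, a process whose law on $[0,t]$ is absolutely continuous with respect to $\WW$ has a unique such decomposition in its own filtration, and the entropy equals $\frac12\E\int_0^t|b_s|^2\rmd s$. The same holds for a pair $(\Sigma,\xi)$, with $\Sigma$ known at time $0$ and reference measure $\Law(\Sigma)\otimes\WW$.
\end{enumerate}

\section{A static transport problem on path space}\label{sec:static}

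\subsection{Convex coordinates}
For $x\in\cX$ and $y\in\Rd$, set
\[
\ell(x,y):=\lambda\,y\cdot(y-v)-g_k(v-y).
\]
By (Rp), the map $y\mapsto\ell(x,y)-\frac\lambda2|y|^2$ is convex. If $\xi=Y+\lambda\int S\,\rmd t$, the gain field \eqref{eq:F} equals
\[
L^{S,\xi}_t(x):=v\cdot\xi_t-\int_0^tS_s\cdot\rmd\xi_s+\int_0^t\ell(x,S_s)\,\rmd s .
\]

\begin{lemma}\label{lem:convex}
On an information structure, let $\tau\le1$ be a stopping time and let $b,S$ be progressive with $\E\int_0^\tau(|b_t|^2+|S_t|^2)\rmd t<\infty$. Put $\xi=B+\int b\,\rmd t$ and $J_\tau:=\E[V\cdot B_\tau-\int_0^\tau g_K(V-P_t)\rmd t]$. Then
\begin{equation}\label{eq:EL}
\E L^{S,\xi}_\tau(X)=\E[V\cdot B_\tau]+\E\int_0^\tau\big((P_t-S_t)\cdot b_t+\ell(X,S_t)\big)\rmd t .
\end{equation}
Moreover:
\begin{enumerate}[label=\rm(\roman*)]
\item $\E L^{P,\xi}_\tau(X)=J_\tau$;
\item if $b=\lambda P+m$, then $\E L^{S,\xi}_\tau(X)\ge J_\tau+\frac\lambda2\E\int_0^\tau|S_t-P_t|^2\rmd t$.
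\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on $\cF_t$ under the time integral gives \eqref{eq:EL}. Part (i) follows because $\E[P_t\cdot(P_t-V)|\cF_t]=0$. Next, $\nabla_y\ell(x,y)=2\lambda y-\lambda v+\nabla g_k(v-y)$, so that
\begin{equation}\label{eq:grad}
\E[\nabla_y\ell(X,P_t)|\cF_t]=\lambda P_t+m_t .
\end{equation}
Part (ii) now follows from (i), \eqref{eq:EL} and the strong convexity of $\ell(X,\cdot)$ at $P_t$.
\end{proof}

\subsection{Attainment}
Let $\Pi$ be the set of laws $\pi$ of pairs $(X,\xi)\in\cX\times\cC$ with first marginal $\nu$, whose second marginal $\rho$ satisfies $H(\rho\,|\,\WW)<\infty$. By (G2), $\xi=B+\int b\,\rmd t$ in its own filtration, with $\|b\|_\rho^2=2H(\rho\,|\,\WW)$. This filtration, together with $B$ and $X$, forms an information structure $\fm(\pi)$. For $f\in\HH(\rho)$, put
\[
\cL(\pi,f):=\E_\pi L_1^{f,\xi}(X).
\]
By \eqref{eq:EL}, $\cL(\pi,\cdot)$ is continuous and $\lambda$-strongly convex on $\HH(\rho)$. It therefore has a unique minimizer $h^\pi$. The static problem is
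\begin{equation}\label{eq:Kv}\tag{Kv}
\sup_{\pi\in\Pi}\Phi(\pi),\qquad\Phi(\pi):=\min_{f\in\HH(\rho)}\cL(\pi,f).
\end{equation}

\begin{remark}\label{rem:quadratic}
For $n=1$, $g(z)=\frac r2|z|^2$ and $\lambda=r$, the same formulas give $\ell(x,y)=\frac r2(|y|^2-|v|^2)$ and
\[
\Phi(\pi)=\E_\pi[V\cdot\xi_1]-\tfrac1rH(\rho\,|\,\WW)-\tfrac r2\E|V|^2 .
\]
After optimizing out the bridges of $\xi$ and rescaling, this is, up to sign and constants, the infimal convolution of entropy and Wasserstein distance in \cite{HPT}.
\end{remark}

\begin{proposition}[Attainment]\label{prop:attain}
The supremum in \eqref{eq:Kv} is attained and equals $\cV(\nu)$. Moreover:
\begin{enumerate}[label=\rm(\roman*)]
\item If $\pi$ is a maximizer, then $\fm(\pi)$ attains \eqref{eq:K}, and in this structure $h^\pi=P$ and $b=\lambda P+m$.
\item If $\fm$ attains \eqref{eq:K} and $\xi:=B+\int(\lambda P+m)\rmd t$, then $\pi:=\Law(X,\xi)$ is a maximizer and $P=h^\pi(\xi)$.
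\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1: a maximizer exists.}
Taking $f=b/(2\lambda)$ in \eqref{eq:EL} and using $|g_k(z)|\le\kappa|z|$ gives
\[
\Phi(\pi)\le C(1+\|b\|_\rho)-\frac1{4\lambda}\|b\|_\rho^2 .
\]
We may thus restrict to a set $\Pi_R:=\{\pi\in\Pi:H(\rho\,|\,\WW)\le R\}$. This set is weakly compact, and $\E_\pi\|\xi\|_\infty^2$ is bounded on it.

Call $f$ elementary if it is a finite sum $\sum_i\varphi_i\mathbf 1_{(t_i,t_{i+1}]}$, where $\varphi_i$ is a bounded continuous function of the path up to time $t_i$. Such $f$ are dense in every $\HH(\rho)$, so $\Phi$ is the infimum of $\cL(\cdot,f)$ over elementary $f$. For these, $L_1^{f,\xi}(x)$ is continuous in $(x,\xi)$ and bounded in modulus by $C(1+|v|)(1+\|\xi\|_\infty)$. This bound is uniformly integrable on $\Pi_R$ by the Cauchy--Schwarz inequality, since $V$ has a fixed square-integrable law. Hence $\cL(\cdot,f)$ is continuous on $\Pi_R$. It follows that $\Phi$ is upper semicontinuous there and attains its maximum.

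\emph{Part 2: comparison with \eqref{eq:K}.}
For $\pi\in\Pi$, strong convexity and Lemma~\ref{lem:convex}(i) give
\begin{equation}\label{eq:up}
\Phi(\pi)+\tfrac\lambda2\|P-h^\pi\|_\rho^2\le\cL(\pi,P)=J(\fm(\pi))\le\cV(\nu).
\end{equation}
Conversely, take any information structure $\fm$ and define $\xi,\pi$ as in (ii). Then $\pi\in\Pi$ by (G1), and Lemma~\ref{lem:convex}(ii) with $S=h^\pi(\xi)$ gives
\begin{equation}\label{eq:low}
\Phi(\pi)\ge J(\fm)+\tfrac\lambda2\E\int_0^1|h^\pi_t(\xi)-P_t|^2\rmd t .
\end{equation}
Thus $\max\Phi=\cV(\nu)$, and \eqref{eq:low} implies (ii). For a maximizer, \eqref{eq:up} shows that $\fm(\pi)$ is optimal and that $h^\pi=P$. The derivative of $\cL(\pi,\cdot)$ at $P$ then vanishes. By \eqref{eq:EL} and \eqref{eq:grad}, this means $b=\lambda P+m$.
\end{proof}

\subsection{Complementary slackness}
For a maximizer $\pi$, we write $h=h^\pi$ and
\begin{equation}\label{eq:objects}
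Y:=\xi-\lambda\int P\,\rmd t=B+\int m\,\rmd t,\qquad F:=F^{P,Y}=L^{h,\xi},\qquad c(x):=\esssup_\rho F_1(x).
\end{equation}
We will also use that
\begin{equation}\label{eq:a}
g_k(z)=z\cdot a_k(z),\qquad\text{where } a_k(z):=\int_0^1\nabla g_k(sz)\,\rmd s\text{ satisfies }|a_k|\le\kappa .
\end{equation}

\begin{proposition}[Complementary slackness]\label{prop:slack}
Let $\pi$ maximize \eqref{eq:Kv}. Then $c:\cX\to[0,\infty]$ is lower semicontinuous and $\int c\,\rmd\nu=\cV(\nu)$. Moreover, $\pi$-a.s.,
\[
F_t(x)\le c(x)\ \text{ for all }(t,x)\in[0,1]\times\cX,\qquad F_1(X)=c(X).
\]
\end{proposition}

\begin{proof}
\emph{Claim 1: if $\pi'$ has marginals $\nu$ and $\rho'\le C\rho$, then $\E_{\pi'}F_1(X)\le\cV(\nu)$.}

For $\varepsilon\in(0,1)$ put $\pi_\varepsilon=(1-\varepsilon)\pi+\varepsilon\pi'$. Both $\pi'$ and $\pi_\varepsilon$ lie in $\Pi$, and the second marginal of $\pi_\varepsilon$ has the same space $\HH$ as $\rho$. Stochastic integrals are unchanged by an absolutely continuous change of measure, so $\cL(\pi_\varepsilon,\cdot)=(1-\varepsilon)\cL(\pi,\cdot)+\varepsilon\cL(\pi',\cdot)$. Since $\cL(\pi',\cdot)$ is convex and continuous on $\HH(\rho)$, there is $C'$ such that for all $f$,
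\[
\cL(\pi,f)\ge\cV(\nu)+\tfrac\lambda2\|f-h\|_\rho^2,\qquad \cL(\pi',f)\ge\cL(\pi',h)-C'\|f-h\|_\rho .
\]
Minimizing over $f$ gives
\[
\cV(\nu)\ge\Phi(\pi_\varepsilon)\ge(1-\varepsilon)\cV(\nu)+\varepsilon\cL(\pi',h)-\frac{(C'\varepsilon)^2}{2\lambda(1-\varepsilon)} .
\]
Subtract $\cV(\nu)$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$.

\emph{Claim 2: $\int c\,\rmd\nu=\cV(\nu)$ and $F_1(X)=c(X)$ a.s.}

By Lemma~\ref{lem:envelope}, $c$ is lower semicontinuous and a.s.\ $F_1\le c$ on $\cX$. For $j\ge2$, define the quantiles
\[
c_j(x):=\max\{a\in\R:\rho(F_1(x)\ge a)\ge1/j\}.
\]
These Borel functions increase to $c$. As $c_2(x)$ is a median, $|c_2(x)|\le2\E_\rho|F_1(x)|\le C(1+|v|)$. The measure $\nu(\rmd x)\,\rho(\rmd\xi\,|\,F_1(x)\ge c_j(x))$ has second marginal at most $j\rho$, so Claim 1 gives $\int c_j\,\rmd\nu\le\cV(\nu)$. By monotone convergence,
\[
\int c\,\rmd\nu\le\cV(\nu)=\E_\pi F_1(X)\le\int c\,\rmd\nu ,
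\]
which proves Claim 2.

Finally, fix $x$. By \eqref{eq:a},
\[
\rmd F_t(x)=(v-P_t)\cdot\big(\rmd B_t+(m_t-a_k(v-P_t))\rmd t\big).
\]
The drift in brackets is bounded. Hence $F(x)$ is a local martingale under an equivalent measure with square-integrable density. Under this measure $(\int_0^1|v-P_t|^2\rmd t)^{1/2}$ is integrable by the Cauchy--Schwarz inequality, so $F(x)$ is a martingale. Therefore $F_t(x)\le c(x)$ a.s., and $t=0$ gives $c\ge0$. By Lemma~\ref{lem:envelope}, the inequality holds for all $(t,x)$ simultaneously.
\end{proof}

\section{The pricing rule}\label{sec:rule}

Fix a maximizer $\pi$ of \eqref{eq:Kv}, with the objects \eqref{eq:objects} and the filtration $(\cF_t)$ of $\xi$. So far $P=h(\xi)$, where $\rmd\xi_t=\lambda h_t(\xi)\rmd t+\rmd Y_t$. The market makers observe only $Y$, so we need this equation to have a strong solution. Since $h$ is merely measurable, this will have to come from optimality. We therefore allow prices that use additional randomness.

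\subsection{Duality}

\begin{definition}[Quotes]
A quote is a pair $(S,Y)$ on a filtered probability space $(\Omega,(\cG_t),\PP)$, where $Y$ is a Brownian motion and $S$ is progressive with $\int_0^t|S_s|^2\rmd s<\infty$ a.s.\ for $t<1$. It is dominated by a Borel function $c':\cX\to[0,\infty]$ if a.s.\ $F^{S,Y}_t(x)\le c'(x)$ for all $t<1$ and all $x$.
\end{definition}

\begin{lemma}\label{lem:tilt}
Let $(S,Y)$ be dominated by $c'\not\equiv\infty$. Then $\int_0^1|S_t|^2\rmd t<\infty$ a.s., and $\xi:=Y+\lambda\int S\,\rmd t$ is a $(\cG_t)$-Brownian motion under some probability $\PP_0\sim\PP$.
\end{lemma}

\begin{proof}
Choose $x$ with $c'(x)<\infty$. By \eqref{eq:a}, $F^{S,Y}(x)$ is a continuous local martingale on $[0,1)$ under an equivalent measure. Being bounded above, it converges as $t\uparrow1$. Hence its quadratic variation $\int_0^1|v-S_t|^2\rmd t$ is finite.

Let $M:=\cE(-\lambda\int S\cdot\rmd Y)$, which is positive on $[0,1]$, and let $\tau_j:=\inf\{t:\int_0^t|S_s|^2\rmd s\ge j\}\wedge1$. Write $\E_j$ for the expectation under $M_{\tau_j}\PP$, under which $\xi$ is Brownian up to $\tau_j$. Since $\ell(x,y)\ge\frac\lambda2|y|^2-C$,
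\[
c'(x)\ge\E_jL^{S,\xi}_{\tau_j}(x)\ge\frac\lambda2\E_j\int_0^{\tau_j}|S_t|^2\rmd t-C=\frac1\lambda\E[M_{\tau_j}\log M_{\tau_j}]-C .
\]
Thus $(M_{\tau_j})_j$ is uniformly integrable, and we may take $\PP_0=M_1\PP$.
\end{proof}

Since $|m|\le\kappa$, the process $Y$ in \eqref{eq:objects} is an $(\cF_t)$-Brownian motion under $\tilde\rho:=\cE(-\int m\cdot\rmd B)_1\,\rho$. Under $\tilde\rho$, the pair $(P,Y)$ is a quote dominated by $c$. Lemma~\ref{lem:tilt} therefore gives
\begin{equation}\label{eq:equiv}
\rho\sim\tilde\rho\sim\WW .
\end{equation}

\begin{proposition}[Duality]\label{prop:dual}
If a quote $(S,Y)$ is dominated by $c'$, then $\int c'\rmd\nu\ge\cV(\nu)$. In case of equality, the quote is dominated by $c$, and a.s.\ there exists $x$ with $F_1^{S,Y}(x)=c(x)$.
\end{proposition}

\begin{proof}
We may assume $\int c'\rmd\nu<\infty$. Take $\xi$ and $\PP_0$ from Lemma~\ref{lem:tilt}, and put $\PP_1:=\frac{\rmd\rho}{\rmd\WW}(\xi)\,\PP_0$. By \eqref{eq:equiv}, $\PP_1\sim\PP$. Extend the space by drawing $X$ from the conditional law $\pi(\rmd x\,|\,\xi)$, without adding $X$ to the filtration. Then $(X,\xi)\sim\pi$ under $\PP_1$.

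Under $\PP_0$, the increments of $\xi$ after time $t$ are independent of $\cG_t$. By Bayes' formula, the $\PP_1$-conditional law of $(X,\xi)$ given $\cG_t$ is therefore its conditional law given $\cF_t^\xi$. Consequently $(\cG_t)$, the process $\xi-\int b(\xi)\rmd t$ and $X$ form an information structure. Its value is $\cV(\nu)$, its price is $h(\xi)$, and the relation $b=\lambda P+m$ persists.

With $\tau_j$ as in the previous proof, Lemma~\ref{lem:convex}(ii) gives
\[
\int c'\rmd\nu\ge\E_{\PP_1}L^{S,\xi}_{\tau_j}(X)\ge J_{\tau_j}+\frac\lambda2\E_{\PP_1}\int_0^{\tau_j}|S_t-h_t(\xi)|^2\rmd t .
\]
By dominated convergence $J_{\tau_j}\to\cV(\nu)$, which proves the inequality. Equality forces $S=h(\xi)$ a.e., so $F^{S,Y}$ is the functional $F$ evaluated at $\xi$. The law of $\xi$ under $\PP$ is equivalent to $\rho$. The remaining assertions thus follow from Proposition~\ref{prop:slack}.
\end{proof}

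\subsection{Pathwise uniqueness}

\begin{proposition}\label{prop:pathwise}
Let $(S,Y)$ and $(S',Y)$ be quotes on the same filtered space, with the same Brownian motion. If both are dominated by $c$, then $S=S'$ a.e.
\end{proposition}

\begin{proof}
Put $\Delta:=S'-S$ and $M:=\int\Delta\cdot\rmd Y$. For all $s$ and $x$,
\[
F^{S,Y}_s(x)-F^{S',Y}_s(x)\le M_s+\kappa\int_0^s|\Delta_t|\,\rmd t .
\]
Fix $s<1$, and let $A\in\cG_s$ be the event that the right-hand side is negative. Consider the quote $S'':=S+\mathbf 1_A\mathbf 1_{(s,1]}\Delta$, which switches from $S$ to $S'$ at time $s$ on $A$. Before time $s$, and outside $A$, its gain field is that of $S$. On $A$, for all $t\in[s,1]$ and all $x$,
\[
F^{S'',Y}_t(x)=F_t^{S',Y}(x)+F^{S,Y}_s(x)-F^{S',Y}_s(x)<c(x).
\]
Hence $S''$ is dominated by $c$. By Proposition~\ref{prop:dual}, its gain field touches $c$ at time $1$ almost surely. This forces $\PP(A)=0$.

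Exchanging $S$ and $S'$, and using continuity in $s$, we obtain a.s.
\[
|M_s|\le\kappa\int_0^s|\Delta_t|\,\rmd t\qquad\text{for all }s\le1 .
\]
Suppose that $\Delta=0$ a.e.\ on $[0,s_0]$, which is trivially true for $s_0=0$. Let $\sigma$ be the minimum of $1$, of $s_0+1/(2\kappa^2)$, and of the first time at which $\int|\Delta|^2\rmd t$ reaches $j$. Itô's isometry and the Cauchy--Schwarz inequality give
\[
\E\int_0^\sigma|\Delta_t|^2\rmd t=\E M_\sigma^2\le\frac12\E\int_0^\sigma|\Delta_t|^2\rmd t .
\]
Letting $j\to\infty$ shows that $\Delta=0$ a.e.\ up to time $(s_0+1/(2\kappa^2))\wedge1$. Finitely many steps cover $[0,1]$.
\end{proof}

\begin{corollary}\label{cor:rule}
Under $\pi$ we have $\cF_t=\cF^Y_t$ for all $t$, and $\Law(Y)\sim\WW$. In particular, $P=p^\circ(Y)$ for a pricing rule $p^\circ$.
\end{corollary}

\begin{proof}
We use the coupling of Yamada and Watanabe \cite[Section~5.3.D]{KS}. Under $\tilde\rho$, take two copies $\xi,\xi'$ that are conditionally independent given $Y$. Then $Y$ is a Brownian motion in their joint filtration, and $h(\xi),h(\xi')$ are quotes dominated by $c$. By Proposition~\ref{prop:pathwise} they coincide, so $\xi=\xi'$. Hence $\xi$ is a.s.\ a function of $Y$. Since $\cF_t$ is $\tilde\rho$-independent of the increments of $Y$ after $t$, the process $\xi$ is adapted to $(\cF^Y_t)$. These statements pass to $\rho$ by \eqref{eq:equiv}. Finally, $P$ takes values in $D$ because $D$ is closed and convex.
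\end{proof}

\subsection{Revelation and price impact}
Since $\Law(Y)\sim\WW$, the Brownian motion $B=Y-\int m\,\rmd t$ has the representation property in $(\cF_t)$. Thus
\begin{equation}\label{eq:Lambda}
P_t=\bar v+\int_0^t\Lambda_s\,(\rmd Y_s-m_s\,\rmd s),\qquad \E[V\cdot B_1]=\E\int_0^1\tr\Lambda_t\,\rmd t ,
\end{equation}
where $\Lambda$ and $m$ are progressive functionals of $Y$.

\begin{proposition}\label{prop:impact}
Under $\pi$ we have $P_1=V$ a.s., and $\Lambda$ is a.e.\ symmetric and positive definite.
\end{proposition}

\begin{proof}
\emph{Part 1: $P_1=V$.}
Suppose that some coordinate, say $V^1$, is not $\cF_1$-measurable. Using an independent uniform variable and the conditional distribution function of $V^1$, construct a standard Gaussian $\Gamma$, independent of $\xi$, such that $V^1$ is a nondecreasing function of $\Gamma$ given $\xi$. This function is non-constant with positive probability, so $\delta:=\E[V^1\Gamma]>0$. Adding an independent Brownian bridge and $d-1$ independent coordinates, we obtain a Brownian motion $\tilde B$, independent of $\xi$, with $\E[V\cdot\tilde B_1]=\delta$.

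Now run $(\cF_t)$ and $B$, with Brownian scaling, on $[0,1-\varepsilon]$. Then reveal the rescaled $\tilde B$ on $[1-\varepsilon,1]$. This is an information structure whose Brownian motion ends at $\sqrt{1-\varepsilon}\,B_1+\sqrt\varepsilon\,\tilde B_1$. Its value is at least
\[
\sqrt{1-\varepsilon}\,\E[V\cdot B_1]+\delta\sqrt\varepsilon-(1-\varepsilon)\E\int_0^1g_K(V-P_t)\rmd t-2\kappa\varepsilon\E|V|\ \ge\ \cV(\nu)+\delta\sqrt\varepsilon-C\varepsilon .
\]
This is impossible for small $\varepsilon$.

\emph{Part 2: $\Lambda$ is symmetric and positive semidefinite.}
For a progressive orthogonal matrix $O$, replacing $B$ by $\int O\,\rmd B$ changes $J$ by $\E\int_0^1(\tr(\Lambda_tO_t^\top)-\tr\Lambda_t)\rmd t$. Choose $O$ measurably from the polar decomposition of $\Lambda$. By optimality, $\tr\Lambda_t$ equals the sum of the singular values of $\Lambda_t$ a.e., which gives the assertion.

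\emph{Part 3: $\Lambda$ is invertible.}
Let $Q_t$ be the orthogonal projection onto $\ker\Lambda_t$. Enlarge the filtration by a Brownian motion $\tilde B$ independent of $(X,\xi)$, and replace $B$ by
\[
B':=\int(I_d-Q)\,\rmd B+\int Q\,\rmd\tilde B .
\]
This changes neither $P$, nor $m$, nor $J$, so the new structure is optimal. Put $Y':=B'+\int m\,\rmd t$. By Propositions~\ref{prop:attain}(ii) and~\ref{prop:slack}, $F_1^{P,Y'}(x)$ is essentially bounded above for $\nu$-a.e.\ $x$. But given $\xi$, this variable is Gaussian with variance $\int_0^1|Q_t(v-P_t)|^2\rmd t$. Hence $Q_t(v-P_t)=0$ a.e., for $\nu$-a.e.\ $x$. By (Pr) we can choose $d+1$ such types with affinely independent values $v$. Therefore $Q=0$.
\end{proof}

\section{The Kyle equilibrium}\label{sec:eq}

\begin{theorem}[Existence and uniqueness of the equilibrium]\label{thm:main}
Consider the model of Section~\ref{sub:model}, and assume {\rm(Pr)}, {\rm(Rp)} and {\rm(U)}.
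\begin{enumerate}[label=\rm(\roman*)]
\item \textbf{Existence.} There is an equilibrium. It can be chosen with $\E\int_0^t|\theta_s|^2\rmd s\le C+d\log\frac1{1-t}$ for all $t<1$.
\item \textbf{Uniqueness.} All equilibria have the same pricing rule $p^\circ$ and the same law of $(V,P,Y)$.
\item \textbf{Duality.} We have
\[
\cV(\nu)=\max_{\fm}J(\fm)=\max_{\pi\in\Pi}\Phi(\pi)=\min_p\int u_p\,\rmd\nu ,
\]
and $p^\circ$ is the only minimizer. In every optimal information structure, $(V,P,B+\int m\,\rmd t)$ has the law in {\rm(ii)}.
\item \textbf{Dynamics.} Every equilibrium satisfies \eqref{eq:Pm} and \eqref{eq:system} in the filtration of $Y$, with $c=u_{p^\circ}$ and with $\Lambda$ a.e.\ symmetric and positive definite.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first reduces the insider's problem to a pathwise one. For a pricing rule $p$, let $F^p$ be its gain field on Wiener space, and put
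\[
c_p(x):=\sup_{t<1}\,\esssup_{\WW}F^p_t(x)\in[0,\infty].
\]
By Lemma~\ref{lem:envelope}, $c_p$ is lower semicontinuous, and $p$ is a quote dominated by $c_p$.

\begin{lemma}[The insider's problem]\label{lem:insider}
For every pricing rule, $u_p=c_p$. An admissible strategy with $\E\int_0^1|P_t|^2\rmd t<\infty$ satisfies {\rm(E2)} if and only if $F_1^{P,Y}(X)=c_p(X)$ a.s.
\end{lemma}

\begin{proof}
Take an admissible strategy and put $\zeta:=(V-P)\mathbf 1_{[0,T]}$. Since $\theta_t\rmd t=\rmd Y_t-\rmd Z_t$,
\begin{equation}\label{eq:WFN}
W_t=F^{P,Y}_{t\wedge T}(X)+N^\zeta_t .
\end{equation}
By (G1) and continuity in time, $F_T^{P,Y}(X)\le c_p(X)$. Hence (U) gives $u_p\le c_p$.

Conversely, let $a<c_p(x)$. There are $T<1$ and $j$ such that the event
\[
A:=\Big\{F^p_T(x)\ge a,\quad\sup_{t\le T}|F^p_t(x)|+\int_0^T|p_t|^2\rmd t\le j\Big\}
\]
has positive Wiener measure. By (G2), under $\WW(\,\cdot\,|A)$ the canonical process has the form $Z+\int\theta\,\rmd t$, where $\theta$ is square integrable and vanishes after $T$. With $X\equiv x$, identity \eqref{eq:WFN} shows that this strategy is admissible and that $W_1\ge a+N_1^\zeta$. Thus $u_p(x)\ge a$.

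For the last assertion we may take $T=1$. If $F_1^{P,Y}(X)=c_p(X)$, then $\cU(W_1)=c_p(X)$ by (U). If (E2) holds, then $c_p(X)\le\cU(W_1)<\infty$, while $W_1\le c_p(X)+N_1^\zeta$. The equality case of (U) then gives $F_1^{P,Y}(X)=c_p(X)$.
\end{proof}

The second lemma shows that the optimal coupling of type and order flow can be produced by trading.

\begin{lemma}[Implementation]\label{lem:implement}
Let $\pi$ maximize \eqref{eq:Kv}. There is a filtration $\cG_t\supset\cF_t\vee\sigma(X)$ in which $Y=Z+\int\theta\,\rmd t$ for a Brownian motion $Z$, and
\begin{equation}\label{eq:theta}
\E\int_0^t|\theta_s|^2\rmd s\le C+d\log\frac1{1-t},\qquad \E\int_0^1(1+|V-P_t|)\,|\theta_t|\,\rmd t<\infty .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Part 1: a signal that determines the type.}
Discard the values of $k$ that have probability zero. The map $v\mapsto F_1(v,k)$ has the $\lambda$-Lipschitz gradient
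\[
G(v,k):=B_1+\int_0^1\big(m_t-\nabla g_k(v-P_t)\big)\rmd t .
\]
Hence $F_1(\cdot,k)+\frac\lambda2|\cdot|^2$ is convex. So is its essential supremum $\psi_k:=c(\cdot,k)+\frac\lambda2|\cdot|^2$, which we extend by $+\infty$ outside $D$. By Proposition~\ref{prop:slack}, $\psi_k$ is proper and lower semicontinuous. Its resolvent $R_k:=(\mathrm{id}+\partial\psi_k)^{-1}$ is therefore defined on $\Rd$ and $1$-Lipschitz.

The convex function $F_1(\cdot,K)+\frac\lambda2|\cdot|^2$ touches $\psi_K$ from below at $V$. Thus $G(V,K)+\lambda V\in\partial\psi_K(V)$, that is,
\[
V=R_K(\Xi),\qquad\text{where }\ \Xi:=G(V,K)+(\lambda+1)V\in L^2 .
\]
Put $\Sigma:=(\Xi,K)$, and let $(\cG_t)$ be generated by $\Sigma$ and $(\cF_t)$.

\emph{Part 2: the information bound.}
Fix $k$ and $y\in\Rd$, and set $v:=R_k(y)$. On the event $\{K=k,\ |\Xi-y|\le\delta\}$ we have $|V-v|\le\delta$, and consequently
\[
|G(v,k)+(\lambda+1)v-y|\le(2\lambda+2)\delta .
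\]
As $v$ is deterministic, $G(v,k)$ is the endpoint of an $(\cF_t)$-Brownian motion with an adapted drift bounded by $2\kappa$. For $t<1$ and $\delta\le1/(2\lambda+2)$, Lemma~\ref{lem:ball} gives
\[
\pi(K=k,\ |\Xi-y|\le\delta\,|\,\cF_t)\le C\delta^d(1-t)^{-d/2}.
\]
This holds a.s.\ for all rational $y$ and $\delta$ at once. Hence the conditional law of $\Sigma$ given $\cF_t$ has a density bounded by $C(1-t)^{-d/2}$, with respect to Lebesgue measure times counting measure.

Let $\gamma'$ be the product of $\gamma$ and the uniform law on $\{1,\dots,n\}$. The mutual information of $\Sigma$ and $\cF_t$ satisfies
\[
\E H\big(\Law(\Sigma|\cF_t)\,\big|\,\Law(\Sigma)\big)\le\E H\big(\Law(\Sigma|\cF_t)\,\big|\,\gamma'\big)\le C+\frac12\E|\Xi|^2+\frac d2\log\frac1{1-t}.
\]

\emph{Part 3: the trading rate.}
Recall that $\cF_t=\cF_t^Y$. The entropy of $\Law(\Sigma,Y|_{[0,t]})$ relative to $\Law(\Sigma)\otimes\WW$ is the above mutual information plus the entropy of $\Law(Y|_{[0,t]})$. The latter is at most $\kappa^2/2$. So (G2) gives the decomposition of $Y$ on $[0,1)$, together with the first bound in \eqref{eq:theta}.

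Since $\E|V-P_t|^2\le\E|V|^2$, the Cauchy--Schwarz inequality on the intervals $[1-2^{-j},1-2^{-j-1}]$ bounds the second quantity in \eqref{eq:theta} by $C\sum_{j\ge0}2^{-j/2}\sqrt{j+1}$. In particular, the decomposition extends to $[0,1]$.
\end{proof}

If $V$ has a density, then $\Xi=V+\nabla\psi_K(V)$ is a function of the type. Otherwise the insider may have to randomize once, at time $0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1: existence.}
Let $\pi$ be any maximizer of \eqref{eq:Kv}. Take $p^\circ$ from Corollary~\ref{cor:rule} and the strategy from Lemma~\ref{lem:implement}. Since $\Law(Y)\sim\WW$, Proposition~\ref{prop:slack} and continuity of $F$ give $c_{p^\circ}=c$ and $F_1(X)=c_{p^\circ}(X)$. By \eqref{eq:theta}, $\E\sup_t|W_t|<\infty$. Moreover $W_1=c(X)+N_1^{V-P}$, as in \eqref{eq:WFN}. Hence the strategy is admissible with $T=1$. Condition (E1) holds because $\cF_t=\cF^Y_t$, and (E2) follows from Lemma~\ref{lem:insider}. This proves (i).

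\emph{Part 2: the dual problem.}
By Lemma~\ref{lem:insider} and Proposition~\ref{prop:dual}, every pricing rule satisfies $\int u_p\,\rmd\nu\ge\cV(\nu)$. Equality holds for $p^\circ$. If it holds for $p$, then $p$ and $p^\circ$ are quotes on Wiener space dominated by $c$. Proposition~\ref{prop:pathwise} gives $p=p^\circ$. With Proposition~\ref{prop:attain}, this proves the first sentence of (iii).

\emph{Part 3: uniqueness of the pricing rule.}
Consider an arbitrary equilibrium, with rule $p$. By (G1) and (G2), $Y=B+\int\hat\theta\,\rmd t$ on $[0,1)$ in the filtration $(\cF^Y_t)$. The Brownian motion $B$ extends to $[0,1]$. We obtain an information structure $\fm$, whose price is the equilibrium price by (E1). Let
\[
\tau_j:=\inf\Big\{t:\int_0^t|\hat\theta_s|^2\rmd s\ge j\Big\}\wedge\big(1-\tfrac1j\big).
\]
Lemma~\ref{lem:convex}(i), with $b=\hat\theta+\lambda P$, gives $\E F^{P,Y}_{\tau_j}(X)=J_{\tau_j}\to J(\fm)$. By Lemma~\ref{lem:insider}, $F^{P,Y}_{\tau_j}(X)\to c_p(X)$ a.s. By \eqref{eq:WFN}, these variables are bounded below by the integrable variable $-\sup_tW_t^--\sup_t|N_t^{V-P}|$. Fatou's lemma yields
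\[
\int u_p\,\rmd\nu\le J(\fm)\le\cV(\nu).
\]
By Part 2, $p=p^\circ$, and $\fm$ is optimal for \eqref{eq:K}.

\emph{Part 4: uniqueness of the law.}
Write $\Lambda^\circ,m^\circ$ for the functionals in \eqref{eq:Lambda}. That representation of $p^\circ$ holds $\WW$-a.s. By (G1), the given equilibrium therefore satisfies
\[
\rmd P_t=\Lambda^\circ_t(Y)\big(\rmd B_t+(\hat\theta_t-m^\circ_t(Y))\rmd t\big),\qquad t<1 .
\]
Since $P$ is a martingale and $\Lambda^\circ$ is invertible, $\hat\theta=m^\circ(Y)$. As $m^\circ$ is bounded, Girsanov's theorem shows that $Y$ has the same law as in Part 1. By Proposition~\ref{prop:impact}, $P_1:=\lim_{t\uparrow1}P_t$ then has the law of $V$. It is also a conditional expectation of $V$, so $\E|V-P_1|^2=\E|V|^2-\E|P_1|^2=0$. Thus $P$ and $V$ are the same functionals of $Y$ as in Part 1. This proves (ii).

\emph{Part 5: optimal structures and the drift.}
Take any optimal information structure and put $Y':=B+\int m\,\rmd t$. By Proposition~\ref{prop:attain}(ii), $(X,P,Y')$ has the law of $(X,P,Y)$ under some maximizer of \eqref{eq:Kv}. Part 1 applies to every maximizer, so this is the law of an equilibrium. This completes (iii). It also shows that $F_1^{P,Y'}(X)=c_{p^\circ}(X)$.

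Apply this to the structure $\fm$ of Part 3, in which also $F_1^{P,Y}(X)=c_{p^\circ}(X)$. By Part 4, $A:=Y'-Y$ is bounded, adapted and absolutely continuous. Subtracting the two identities and integrating by parts gives
\[
0=\int_0^1(P_1-P_t)\cdot\rmd A_t=\int_0^1A_t\cdot\rmd P_t .
\]
By Itô's isometry $\Lambda^\circ(Y)A=0$ a.e., so $A=0$. Hence the drift of $Y$ is the process $m$ of \eqref{eq:Pm}. The other assertions of (iv) follow from Part 4, Proposition~\ref{prop:impact} and Lemma~\ref{lem:insider}.
\end{proof}

\section{From Kyle to Schrödinger--Bass and Bass}\label{sec:SB}

For $g=0$, Brenier's theorem shows that \eqref{eq:K} is attained by $V=\nabla\phi(B_1)$ with $\phi$ convex. The price is then the Bass martingale, as in \cite{Back,BCEL}. We next treat a quadratic premium. Let $n=1$, and regard $\nu$ as a law on $\Rd$.

For $\beta>0$, the Schrödinger--Bass bridge $X^\beta$ minimizes $\E\int_0^1(\frac12|a_t|^2+\frac\beta2|\sigma_t-I_d|_{\rm HS}^2)\rmd t$ among processes with drift $a$, volatility $\sigma$ and prescribed initial and terminal laws. Take the initial law $\delta_{\bar v/(1+\beta)}$ and the terminal law $\nu$. By \cite[Theorem~3.1 and Remark~A.7]{HPT}, there is a convex $w:\Rd\to\R$ with the following properties. The measure $\rho^\beta:=e^{\beta w-\beta|\cdot|^2/2}\gamma$ is a probability, and $(\nabla w)_\#\rho^\beta=\nu$. If $Y^\beta$ is the Föllmer process from $0$ to $\rho^\beta$, then $X_1^\beta=\nabla w(Y_1^\beta)$. For $t<1$, the variables $X_t^\beta$ and $Y_t^\beta$ are functions of one another.

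\begin{proposition}\label{prop:SB}
In Theorem~\ref{thm:main}, let $n=1$, let $D$ be compact, and let $g(z)=\frac r2|z|^2$ on $D-D$, with $r>0$. Define $\beta>0$ by $r=\beta/\sqrt{1+\beta}$. Then the equilibrium price has the law of
\[
\Big(\E\big[X_1^\beta\,\big|\,X^\beta_{s(t)}\big]\Big)_{t\in[0,1]},\qquad s(t):=\frac{(1+\beta)t}{1+\beta t}.
\]
\end{proposition}

\begin{proof}
Let $\phi(y):=\sqrt{1+\beta}\,w(y/\sqrt{1+\beta})+\mathrm{const}$, with the constant chosen so that $e^{r\phi}\gamma$ is the law of $\sqrt{1+\beta}\,Y_1^\beta$. Then $\nabla\phi$ maps this law to $\nu$. In particular $\nabla\phi\in D$ a.e., so $\phi$ is Lipschitz.

In any information structure, put $\eta:=B+r\int P\,\rmd t$ and $\mu:=\Law(\eta_1)$. Fenchel's inequality and (G1) give
\[
J(\fm)+\frac r2\E|V|^2=\E[V\cdot\eta_1]-\frac r2\E\int_0^1|P_t|^2\rmd t\le\int\phi^*\rmd\nu-\frac1rH(\mu\,|\,e^{r\phi}\gamma)\le\int\phi^*\rmd\nu .
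\]
Now let $\eta$ have law $e^{r\phi(\eta_1)}\WW$, with its own filtration, and let $V:=\nabla\phi(\eta_1)$. Differentiating the heat extension of $e^{r\phi}$ shows that the drift of $\eta$ is $r\E[V|\cF_t^\eta]=rP_t$. Both inequalities are then equalities. So this structure is optimal, and by Theorem~\ref{thm:main}(iii) its price has the equilibrium law.

Both $\eta$ and $Y^\beta$ are mixtures of Brownian bridges. Thus $Y^\beta_s/(1-s)=\varsigma Y_1^\beta+\tilde B_\varsigma$ with $\varsigma=s/(1-s)$, for a Brownian motion $\tilde B$ independent of $Y^\beta_1$. By scaling, $\sqrt{1+\beta}\,\eta_t/(1-t)$ has the same form, with $\eta_1/\sqrt{1+\beta}$ in place of $Y_1^\beta$ and with $\varsigma=(1+\beta)t/(1-t)$. The two clocks agree exactly when $s=s(t)$.
\end{proof}

Informed trading is called \emph{inconspicuous} if $Y$ is a Brownian motion in its own filtration. Among public preferences, this property singles out the quadratic ones.

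\begin{corollary}
Let $n=1$ and $g\in C^2(\Rd)$ with $g(0)=0$. Consider all finitely supported priors satisfying {\rm(Pr)}, with $D$ the convex hull of the support. Equilibrium trading is inconspicuous for all of them if and only if $g$ is a quadratic form.
\end{corollary}

\begin{proof}
If $\nabla g$ is linear, then $m=0$ by \eqref{eq:Pm}. Conversely, $m=0$ implies $\E\nabla g(V-P_t)=0$ for a.e.\ $t$. Letting $t\downarrow0$ gives $\E\nabla g(V-\bar v)=0$. By continuity, $\nabla g$ integrates to zero against every centred, finitely supported law. In particular $\nabla g(0)=0$. For $z=\alpha z_1+(1-\alpha)z_2$ with $\alpha\in[0,1]$, compare the laws $\frac12(\delta_{-z}+\delta_z)$ and $\frac12(\delta_{-z}+\alpha\delta_{z_1}+(1-\alpha)\delta_{z_2})$. It follows that $\nabla g$ is affine, hence linear.
\end{proof}

Finally, the transport problem gives comparative statics without an explicit solution.

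\begin{corollary}
Assume {\rm(Pr)} and {\rm(Rp)}.
\begin{enumerate}[label=\rm(\roman*)]
\item Consider the equilibria for the premia $\alpha g_1,\dots,\alpha g_n$, where $\alpha\ge0$. The expected price impact $I(\alpha):=\E\int_0^1\tr\Lambda_t\,\rmd t$ and the mispricing $M(\alpha):=\E\int_0^1g_K(V-P_t)\rmd t$ are non-increasing in $\alpha$.
\item The insider's expected certainty equivalent $\cV(\nu)$ is concave in $\nu$. In particular, announcing $K$ before trading cannot increase it, provided the conditional priors satisfy {\rm(Pr)}.
\end{enumerate}
\end{corollary}

\begin{proof}
By Part 3 of the proof of Theorem~\ref{thm:main}, each equilibrium is optimal for its own problem \eqref{eq:K}. For $\alpha<\alpha'$, comparing the two equilibria in both problems gives
\[
\alpha\big(M(\alpha)-M(\alpha')\big)\le I(\alpha)-I(\alpha')\le\alpha'\big(M(\alpha)-M(\alpha')\big).
\]
This implies (i). For (ii), choose between two information structures by a coin toss that is revealed at time $0$. Both the priors and the values of $J$ are averaged.
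\end{proof}

\appendix
\section{Auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:envelope}
Let $\Psi$ be a random continuous function on a locally compact separable metric space $E$, and put $\bar\Psi(e):=\esssup\Psi(e)$. Then $\bar\Psi$ is lower semicontinuous, and a.s.\ $\Psi\le\bar\Psi$ on all of $E$.
\end{lemma}

\begin{proof}
The space $C(E)$ is Polish under locally uniform convergence. Hence $\Psi$ lies a.s.\ in the support $\mathcal S$ of its law. Evaluation at $e$ is continuous, so $\bar\Psi(e)=\sup_{\varphi\in\mathcal S}\varphi(e)$. Both assertions follow.
\end{proof}

The next bound is known; see \cite{BK} for sharp versions. We include a short proof.

\begin{lemma}\label{lem:ball}
Let $A=B+\int a\,\rmd t$, where $B$ is an $(\cF_t)$-Brownian motion in $\Rd$ and $a$ is progressive with $|a|\le\kappa'$. There is $C=C(d,\kappa')$ such that for all $t<1$, $y\in\Rd$ and $\delta\in(0,1]$,
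\[
\PP(|A_1-y|\le\delta\,|\,\cF_t)\le C\delta^d(1-t)^{-d/2}.
\]
\end{lemma}

\begin{proof}
For $s>0$, put $\alpha(s):=s+\frac23s^{3/2}$ and
\[
\chi(s,z):=\alpha(s)^{-d/2}\exp\Big(-\frac{|z|^2}{2\alpha(s)}+(d+\kappa'^2)\sqrt s\Big).
\]
Differentiating, and using $\alpha\ge s$, we find
\[
\frac{\partial_s\chi-\frac12\Delta\chi-\kappa'|\nabla\chi|}{\chi}=\frac d2\Big(\frac1{\sqrt s}-\frac{\sqrt s}{\alpha}\Big)+\frac12\Big(\frac{s^{1/4}|z|}{\alpha}-\frac{\kappa'}{s^{1/4}}\Big)^2\ge0 .
\]
By Itô's formula, $\chi(1-t+\delta^2,A_t-y)$ is a bounded supermartingale on $[0,1]$. Its value at time $t$ is at most $C(1-t)^{-d/2}$. Its value at time $1$ is nonnegative, and at least $e^{-1/2}(2\delta^2)^{-d/2}$ on $\{|A_1-y|\le\delta\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Alouadi} A.~Alouadi, P.~Henry-Labordère, G.~Loeper, O.~Mazhar, H.~Pham, N.~Touzi. LightSBB-M: Bridging Schrödinger and Bass for generative diffusion modeling. arXiv:2601.19312.
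\bibitem{Back} K.~Back. Insider trading in continuous time. \emph{Rev. Financ. Stud.} 5 (1992).
\bibitem{BCEL} K.~Back, F.~Cocquemas, I.~Ekren, A.~Lioui. Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.
\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglböck, M.~Huesmann, S.~Källblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020).
\bibitem{BK} D.~Baños, P.~Krühner. Optimal density bounds for marginals of Itô processes. \emph{Commun. Stoch. Anal.} 10 (2016).
\bibitem{Baruch} S.~Baruch. Insider trading and risk aversion. \emph{J. Financ. Markets} 5 (2002).
\bibitem{BE1} S.~Bose, I.~Ekren. Kyle--Back models with risk aversion and non-Gaussian beliefs. arXiv:2008.06377.
\bibitem{BE2} S.~Bose, I.~Ekren. Multidimensional Kyle--Back model with a risk averse informed trader. arXiv:2111.01957.
\bibitem{CD} U.~Çetin, A.~Danilova. Markovian Nash equilibrium in financial markets with asymmetric information and related forward--backward systems. \emph{Ann. Appl. Probab.} 26 (2016).
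\bibitem{Cho} K.-H.~Cho. Continuous auctions and insider trading: uniqueness and risk aversion. \emph{Finance Stoch.} 7 (2003).
\bibitem{CHMP} F.~Coquet, Y.~Hu, J.~Mémin, S.~Peng. Filtration-consistent nonlinear expectations and related $g$-expectations. \emph{Probab. Theory Related Fields} 123 (2002).
\bibitem{DM} B.~De Meyer. Price dynamics on a stock market with asymmetric information. \emph{Games Econom. Behav.} 69 (2010).
\bibitem{DLW} S.~Deng, Z.~Luo, Z.~Wang. Kyle meets time-inconsistency: a dynamic mean--variance informed trading problem. arXiv:2609.38701.
\bibitem{ENV} I.~Ekren, E.~A.~Nikitopoulos, L.~Vy. Multidimensional stochastic liquidity in Kyle's model of informed trading. arXiv:2607.10934.
\bibitem{EPQ} N.~El Karoui, S.~Peng, M.-C.~Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7 (1997).
\bibitem{Follmer} H.~Föllmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
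\bibitem{HPT} M.~Hasenbichler, G.~Pammer, S.~Thonhauser. A weak transport approach to the Schrödinger--Bass bridge. arXiv:2604.02312.
\bibitem{HLMPT} P.~Henry-Labordère, G.~Loeper, O.~Mazhar, H.~Pham, N.~Touzi. Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712.
\bibitem{KS} I.~Karatzas, S.~E.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. 2nd ed., Springer, 1991.
\bibitem{Kyle} A.~S.~Kyle. Continuous auctions and insider trading. \emph{Econometrica} 53 (1985).
\bibitem{Leonard} C.~Léonard. Girsanov theory under a finite entropy condition. In \emph{Séminaire de Probabilités XLIV}, Springer, 2012.
\bibitem{LS} R.~S.~Liptser, A.~N.~Shiryaev. \emph{Statistics of Random Processes I}. 2nd ed., Springer, 2001.
\bibitem{MT} P.~Monteiro, R.~Tourky. The one-period Kyle model has one equilibrium. arXiv:2607.23585.
\bibitem{QZ} B.~Qiao, J.~Zhang. A new approach for the continuous time Kyle--Back strategic insider equilibrium problem. arXiv:2506.12281.
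\bibitem{RV} J.-C.~Rochet, J.-L.~Vila. Insider trading without normality. \emph{Rev. Econom. Stud.} 61 (1994).
\end{thebibliography}

\end{document}
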